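\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Exact Sizes of some Median-Centered Symmetry Tests under Unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical symmetry tests cease to be distribution-free when the center is estimated. We consider independent observations with symmetric unimodal densities, and estimate their common center by the sample median. We prove that the uniform distribution is then least favorable, for every sample size $n\ge3$ and every level, for a class of supremum-type tests. The class contains the Kolmogorov--Smirnov test and the supremum-type Baringhaus--Henze and Nikitin--Ahsanullah tests. The size of the Kolmogorov--Smirnov test is found in closed form, and its known-center critical values remain valid. For other monotone tests, including the Wilcoxon test, the size is determined within a factor of two. For the supremum-type tests we also obtain exact Bahadur slopes, and show that no other fixed trimming proportion can replace the median.
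\end{abstract}

{\small\textbf{keywords:} least favorable distribution; sample median; lattice paths; exact Bahadur slope}

\section{Introduction}

A test of symmetry around a known center can be calibrated once and for all, because the signs of the centered observations are fair coin tosses. This applies to the Wilcoxon test, to the Kolmogorov--Smirnov test \cite{smirnov,butler}, and to the characterization based tests of \cite{BH,NA,MO16}. In applications, however, the center is rarely known.

When the center is estimated, the null distributions depend on the underlying density, even in the limit (see \cite{gupta,gastwirth,AKZ,BGW,koziol,vexler}). The usual remedies are to estimate functionals of the density or to use the bootstrap \cite{AG}. Their justification is asymptotic.

Validity in finite samples can be obtained by minimizing a statistic over all possible centers \cite{SN,DFA}, or by maximizing a p-value over them, as in \cite{BB}. These devices need no shape assumption, but they give no upper bound on the size of a test with a plugged-in center.

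Milo\v sevi\'c and Obradovi\'c \cite{MO} centered the tests above at an $\alpha$-trimmed mean, and compared their approximate Bahadur slopes at three unimodal null distributions. They noticed that for some $\alpha$ the limiting variances change little with the distribution, and suggested that this could offer a substitute for the bootstrap. Their comparison also singled out the supremum-type tests with $\alpha$ near $1/2$ as a safe choice.

Our goal is an exact theory for these tests when the center is the sample median $M$. The null hypothesis is the following.

\begin{definition}
Let $\mathcal P_n$ be the family of laws under which $X_1,\dots,X_n$ are independent, with densities $f_i(x-\mu)$, where $\mu$ is arbitrary and each $f_i$ is even and nonincreasing on $(0,\infty)$.
\end{definition}

The main result, Theorem \ref{main}, says that every statistic in a wide supremum-type class is stochastically largest, over all of $\mathcal P_n$, for a uniform sample. For the Kolmogorov--Smirnov statistic it gives
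\begin{equation}\label{headline}
\sup_{P\in\mathcal P_n}P\{n\,{\rm KS}\ge k\}=P\Big\{\max_{j\le 2m-k}|S_j|\ge k\Big\},\qquad k=1,\dots,m,
\end{equation}
where $m=\lfloor (n-1)/2\rfloor$ and $S_j$ is the simple symmetric random walk. The Smirnov--Butler formula for a known center is the same, with $n$ in place of $2m-k$.

The closest earlier result we know of is Gupta's limiting variance of the median-centered Wilcoxon statistic \cite{gupta}. Among unimodal densities, that expression is largest for the uniform one. We are not aware of an earlier finite-sample result for the statistics considered here. Our proofs draw on two classical ideas, Banach's matchbox problem and the method of images (see \cite{feller}).

Knowing the sizes, we can also replace approximate Bahadur slopes with exact ones. Let $p_n(x)=\sup_{P\in\mathcal P_n}P\{T_n\ge x\}$. The exact slope of $T_n$ at an alternative $G$ is the almost sure limit
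\begin{equation}\label{slope}
c_T(G)=\lim_{n\to\infty}-\frac2n\log p_n(T_n)
\end{equation}
under i.i.d.\ sampling from $G$ (see \cite{nikitin}). It refers to the whole null hypothesis, so no particular null distribution has to be chosen.

\section{Test statistics}\label{stats}

For a center $c$ and $t>0$, put $A(t)=\#\{i:X_i\le c-t\}$ and $B(t)=\#\{i:X_i\ge c+t\}$. A function $\ell=\ell_n$ on $\{0,\dots,n\}$ defines a supremum-type and an integral-type statistic,
\begin{align*}
K_\ell(c)&=\sup_{t>0}|\ell(A(t))-\ell(B(t))|,\\
J_\ell(c)&=\frac1n\sum_{i:X_i\ne c}\big[\ell(A(|X_i-c|))-\ell(B(|X_i-c|))\big].
\end{align*}
We omit $c$ when $c=M$. Large values of $K_\ell$ and $|J_\ell|$ are significant. Up to signs and constant factors, the following statistics from \cite{MO} have this form.

\begin{itemize}
\item The Kolmogorov--Smirnov statistic is ${\rm KS}=K_\ell$ with $\ell(a)=a/n$. With the same $\ell$, the median-centered Wilcoxon statistic is ${\rm W}=-\frac n{n-1}J_\ell$. Here a pair with $X_i+X_j=2M$ is counted with weight $1/2$.

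\item The Nikitin--Ahsanullah statistics ${\rm NA}^K(k)$ and ${\rm NA}^I(k)$, $2\le k\le n$, correspond to
\[
\ell(a)=1-\Big[\binom ak+\binom{n-a}k\Big]\Big/\binom nk .
\]
Indeed, $\binom{n-A}k-\binom Bk$ subsamples of size $k$ have their minimum in $(c-t,c+t)$, and $\binom{n-B}k-\binom Ak$ have their maximum there. The Baringhaus--Henze statistics ${\rm BH}^K$ and ${\rm BH}^I$ are the case $k=2$.

\item The Milo\v sevi\'c--Obradovi\'c statistics ${\rm MO}^K(k)$ and ${\rm MO}^I(k)$, $2k\le n$, correspond in the same way to
\[
\ell(a)=\binom ak\binom{n-a}k\Big/\binom n{2k}.
\]
\end{itemize}

All these functions are nondecreasing for $a\le n/2$, and those of the first two items are concave. They also satisfy the following condition, which is needed only for the asymptotic results.

\begin{definition}
A sequence $\ell_n$ is regular if each $\ell_n$ is nondecreasing for $a\le n/2$, and $\max_a|\ell_n(a)-\lambda(a/n)|\to0$ for some $\lambda\in C^1[0,1]$ that is strictly increasing on $[0,1/2]$.
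\end{definition}

In the three examples, $\lambda(u)$ equals $u$, $1-u^k-(1-u)^k$ and $\binom{2k}k u^k(1-u)^k$.

We now encode the sample by a lattice path. Let $n\ge3$, $m=\lfloor(n-1)/2\rfloor$, $Y=X_{(m+1)}$ and $Z=X_{(n-m)}$, so that $M=(Y+Z)/2$. Call the $m$ observations below $Y$ \emph{left}, the $m$ observations above $Z$ \emph{right}, and the remaining one or two \emph{middle}.

Arrange the left and right observations in decreasing order of distance from $M$. Almost surely there are no ties. Let $a_j$ and $b_j$ count the left and the right observations among the first $j$. Then $\omega=(a_j,b_j)_{0\le j\le2m}$ belongs to the set $\Omega$ of paths from $(0,0)$ to $(m,m)$ with horizontal steps $(1,0)$ and vertical steps $(0,1)$. Moreover,
\[
K_\ell=\max_j|\ell(a_j)-\ell(b_j)|,\qquad J_\ell=\frac1n\sum_j[\ell(a_j)-\ell(b_j)].
\]

\begin{definition}
Let $\mathcal K$ be the family of statistics $T=\max_j\psi(a_j\vee b_j,a_j\wedge b_j)$, where $\psi$ is defined for $0\le b\le a\le m$ and satisfies
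\[
\psi(b,b)=0,\qquad \psi(a,b)\le\psi(a+1,b),\qquad \psi(a+1,b+1)\le\psi(a,b).
\]
\end{definition}

The last condition says that an imbalance counts at least as much in the tails as near the center. The family $\mathcal K$ contains $K_\ell$ whenever $\ell$ is nondecreasing and concave on $\{0,\dots,m\}$. Thus it contains KS, ${\rm BH}^K$ and all ${\rm NA}^K(k)$. It also contains the standardized statistic $\max_{j\ge1}|a_j-b_j|/\sqrt j$.

\section{Exact Sizes and Bahadur Slopes}

The mirror image of a path is obtained by interchanging its coordinates. A set of paths is \emph{symmetric} if it equals its mirror image.

Two laws on $\Omega$ play a special role. Under $Q_2$, the path starts at $(0,0)$ and follows a fair coin until one coordinate reaches $m$. It then goes straight to $(m,m)$. The law $Q_1$ is obtained by the same procedure, run backwards from $(m,m)$. Thus $Q_1(\omega)=2^{r-2m}$ if the first run of $\omega$ has length $r$.

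For $I\subset\{1,\dots,2m\}$ with $|I|=l\le m$, let $U_I$ be the uniform law on the $\binom{2m-l}m$ paths whose steps at the positions in $I$ are horizontal. We write
\[
I_l^{\rm out}=\{1,\dots,l\},\qquad I_l^{\rm in}=\{2m-l+1,\dots,2m\},\qquad \pi_l=\binom{2m-l}m2^{-(2m-l)}.
\]
The numbers $\pi_0,\dots,\pi_m$ form Banach's matchbox distribution, whose mean is $O(\sqrt m)$ \cite{feller}.

The first theorem shows that estimating the center forces some steps of the path. The number of forced steps is distribution-free, and the unknown densities affect only their positions.

\begin{theorem}\label{repr}
For every $P\in\mathcal P_n$ there are probability laws $\nu_l$ on the $l$-element subsets of $\{1,\dots,2m\}$ such that, for every symmetric $\mathcal R\subset\Omega$,
\begin{equation}\label{mix}
P\{\omega\in\mathcal R\}=\sum_{l=0}^m\pi_l\sum_{|I|=l}\nu_l(I)\,U_I(\mathcal R).
\end{equation}
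For such sets we also have
\begin{equation}\label{extreme}
Q_1(\mathcal R)=\sum_{l}\pi_lU_{I_l^{\rm out}}(\mathcal R),\qquad Q_2(\mathcal R)=\sum_{l}\pi_lU_{I_l^{\rm in}}(\mathcal R).
\end{equation}
For an i.i.d.\ uniform sample, $\omega$ has the law $Q_1$. For an i.i.d.\ sample with density proportional to $1/(|x|\vee\varepsilon)$ on $[-1,1]$, the law of $\omega$ tends to $Q_2$ as $\varepsilon\to0$.
\end{theorem}

\noindent\textbf{Proof.} Let $\mu=0$. Changing the signs of all observations preserves $P$ and mirrors the path. Hence we may condition on $M>0$.

For $t>0$ we then have $|M-t|<M+t$, and unimodality gives
\[
h_i(t):=f_i(M-t)-f_i(M+t)\ge0.
\]
Given the sample, mark the left observations independently, marking $X_i=M-t$ with probability $h_i(t)/f_i(M-t)$. Let $C$, $E$ and $R$ be the index sets of the middle, the marked and the right observations. Put $t_i=|X_i-M|$ for $i\notin C$. On $\{M>0\}$, the joint density of $C$, $E$, $R$, the middle values and the distances is
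\begin{equation}\label{dens}
\prod_{i\in C}f_i(x_i)\prod_{i\in E}h_i(t_i)\prod_{i\notin C\cup E}f_i(M+t_i),\qquad t_i>\frac{z-y}2.
\end{equation}
Here $y\le z$ are the values of $Y$ and $Z$, and $R$ is any $m$-element subset of the complement of $C\cup E$.

The expression \eqref{dens} does not depend on $R$. So, given all the other variables, $R$ is uniformly distributed. Those variables determine the set $I$ of positions of the marked observations along the path. Therefore, given $I$, the path has the law $U_I$.

To obtain \eqref{mix}, we must find the law of $|I|=|E|$. Integrating over $t_i$ turns $f_i(M+t_i)$ into $P\{X_i>z\}=P\{X_i<-z\}$. It turns $h_i(t_i)$ into
\[
P\{X_i<y\}-P\{X_i>z\}=P\{-z<X_i<y\}.
\]
The same product arises if, instead of marking, we define $E$ as $\{i:-Z<X_i<Y\}$. Hence, given $M>0$, $|I|$ has the law of
\[
L=\#\{i:-Z<X_i<Y\}=m-\#\{i:X_i<-Z\}.
\]
Read the signs of the observations in decreasing order of $|X_i|$. By symmetry and independence, they are fair coin tosses. The event $M>0$ occurs exactly when plus is the first sign to appear $m+1$ times, and $Z$ is then the observation that carries the $(m+1)$th plus. Thus $L=l$ means that exactly $m-l$ minus signs precede it, and
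\[
P\{L=l,\ M>0\}=\binom{2m-l}m2^{-(2m-l+1)}=\frac{\pi_l}2 .
\]
This proves \eqref{mix}.

Consider next a path that begins with exactly $r\ge1$ horizontal steps. The mixture $\sum_l\pi_lU_{I_l^{\rm out}}$ gives it the mass $\sum_{l=0}^r2^{l-2m}$, and gives its mirror image the mass $2^{-2m}$. The total is $2\cdot2^{r-2m}$, as under $Q_1$. This proves the first identity in \eqref{extreme}. The second follows by reversing the order of steps.

For the uniform density on $[-1,1]$, we have $h_i(t)=0$ for $t<1-M$, and $f_i(M+t)=0$ for $t>1-M$. So the marked observations are the most distant ones, and $\nu_l$ is concentrated at $I_l^{\rm out}$. The law of $\omega$ thus agrees with $Q_1$ on symmetric sets. Both laws are invariant under mirroring, so they are equal.

For the last density, $\log|X_i|/\log\varepsilon$ converges in law to the uniform distribution on $[0,1]$. So, with probability tending to one, any two absolute values differ by a factor greater than $5$. Suppose this happens and, say, $M>0$. Then $M\le Z$, and an observation with $|X_i|>Z$ is at a distance between $0.8|X_i|$ and $1.2|X_i|$ from $M$. These observations therefore come first in the path, in decreasing order of $|X_i|$. They include all $m$ right observations. Hence the path follows the signs until a coordinate reaches $m$, as in the definition of $Q_2$. \hfill$\Box$

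\medskip
The next lemma identifies the worst positions for the forced steps. Moving a forced step towards the start brings the path closer to one boundary of the acceptance region, but takes it away from the other. We balance the two effects by a signed reflection, made separately in each row of the lattice.

\begin{lemma}\label{paths}
Let $\beta$ be a strictly increasing map of $\mathbb Z_+=\{0,1,\dots\}$ into itself, and let
\[
\mathcal A=\{(a,b)\in\mathbb Z_+^2:\ a\le\beta(b),\ b\le\beta(a)\}.
\]
Let $N(I)$ be the number of paths in $\Omega$ that stay in $\mathcal A$ and have horizontal steps at the positions in $I$. If $|I|=l\le m$, then $N(I)\ge N(I_l^{\rm out})$.
\end{lemma}

\noindent\textbf{Proof.} If $l>\beta(0)$, then $N(I_l^{\rm out})=0$. So assume $l\le\beta(0)$, which gives
\begin{equation}\label{room}
\beta(b)\ge b+l\quad\text{for all }b.
\end{equation}
Call $a+b$ the level of $(a,b)$. A point of $\mathbb Z_+^2$ belongs to $\mathcal A$ if and only if $a\vee b\le\beta(a\wedge b)$. Hence, on each level, $\mathcal A$ is given by an upper bound on $|a-b|$.

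Let $g(a,b)$ count the paths in $\mathcal A$ from $(0,0)$ to $(a,b)$ whose steps at the positions in $I$ are horizontal. Let $w(a,b)$ count all paths in $\mathcal A$ from $(a,b)$ to $(m,m)$. Both functions vanish outside $\mathcal A$. We have $w(a,b)=w(b,a)$ and
\begin{equation}\label{rec}
w(a,b)=w(a+1,b)+w(a,b+1),\qquad (a,b)\in\mathcal A,\ a+b<2m.
\end{equation}
The assertion is that $g(m,m)\ge w(l,0)$.

\smallskip
\emph{Step 1. Two monotonicity properties.} Regard a nonnegative function on a level as a function $u(s)$ of $s=a-b$, and consider the property
\[
u(s')\le u(s)\quad\text{whenever}\quad s'\le s\le-s'.
\]
It holds for the indicator of $\{0\}$. It is preserved by the shift $u(s)\mapsto u(s-1)$, and by multiplication by the indicator of an interval symmetric about zero. It is also preserved by $u(s)\mapsto u(s-1)+u(s+1)$. Indeed, if $s'+2\le s\le -s'$, then $u(s'-1)\le u(s+1)$ and $u(s'+1)\le u(s-1)$.

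These operations generate $g$ upwards from level $0$, and $w$ downwards from level $2m$. Since $w$ is even in $s$, we conclude that
\begin{gather}
g(a,b)\ge g(b,a)\quad\text{for }a\ge b,\label{lean}\\
\text{on each level, } w(a,b)\text{ is nonincreasing in }|a-b|.\label{uni}
\end{gather}

\emph{Step 2. A signed extension of $w$.} Define
\[
v(x,b)=\begin{cases}w(x,b),&x\le\beta(b),\\ -w\big(\beta(b)+1,\ x+b-\beta(b)-1\big),&x>\beta(b).\end{cases}
\]
At $x=\beta(b)+1$ we have $v=w=0$. We claim that
\begin{equation}\label{sub}
v(x,b)\le v(x+1,b)+v(x,b+1)
\end{equation}
whenever $x=a+d$, with $(a,b)\in\mathcal A$, $0\le d\le l$ and $x+b<2m$. Put $z=\beta(b)+1$, so that $z\le\beta(b+1)$. There are three cases.

If $x<z$, then $(x,b)\in\mathcal A$, and $v=w$ at all three points. So \eqref{sub} follows from \eqref{rec}.

If $x=z$, the left side is zero, and the right side is $-w(z,b+1)+w(z,b+1)=0$.

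Let $x=z+e$ with $e\ge1$. Since $a\le\beta(b)$, we have $e<l$, and \eqref{room} gives $b+e<z$. Also $z\le\beta(b+e)$. Thus $(z,b+e)\in\mathcal A$, and by \eqref{rec},
\[
v(x,b)-v(x+1,b)=-w(z,b+e)+w(z,b+e+1)=-w(z+1,b+e).
\]
It remains to show that $v(x,b+1)\ge-w(z+1,b+e)$. If $x\le\beta(b+1)$, then $v(x,b+1)\ge0$. Otherwise $v(x,b+1)=-w(z',x+b+1-z')$, where $z'=\beta(b+1)+1\ge z+1$. The last point is on the same level as $(z+1,b+e)$, and is at least as far from the diagonal. So \eqref{uni} completes the proof of \eqref{sub}.

\smallskip
\emph{Step 3. A nondecreasing sequence.} Let $d_j=\#\{i\in I:i>j\}$, and put
\[
\Lambda_j=\sum_{a+b=j}g(a,b)\,v(a+d_j,b).
\]
Then $\Lambda_0=w(l,0)$ and $\Lambda_{2m}=g(m,m)$. It suffices to prove $\Lambda_{j+1}\ge\Lambda_j$. Write $d=d_j$. A horizontal step from $(a,b)\in\mathcal A$ leaves $\mathcal A$ exactly when $a=\beta(b)$, and a vertical step exactly when $b=\beta(a)$.

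Suppose $j+1\in I$. Then $d\ge1$ and $d_{j+1}=d-1$. Hence $\Lambda_{j+1}$ is obtained from $\Lambda_j$ by deleting the terms with $a=\beta(b)$. These are nonpositive, because $a+d>\beta(b)$.

Suppose $j+1\notin I$. Then $j+d<2m$, and \eqref{sub} gives
\[
\Lambda_j\le\sum_{a+b=j}g(a,b)\,\big[v(a+d+1,b)+v(a+d,b+1)\big].
\]
The right side is $\Lambda_{j+1}$ plus the terms that correspond to steps leaving $\mathcal A$. Such steps exist only if $j=b+\beta(b)$ for some $b$, which is then unique. They are the horizontal step from $(\beta(b),b)$ and the vertical step from $(b,\beta(b))$. With $z=\beta(b)+1$, we have
\[
v(z+d,b)=-w(z,b+d),\qquad v(b+d,z)=w(b+d,z)=w(z,b+d).
\]
The second formula uses $b+d\le\beta(z)$, which follows from \eqref{room}. So the two terms add up to
\[
w(z,b+d)\,\big[g(b,\beta(b))-g(\beta(b),b)\big],
\]
and this is nonpositive by \eqref{lean}. \hfill$\Box$

\medskip
We can now prove the main result.

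\begin{theorem}\label{main}
Let $n\ge3$ and $T\in\mathcal K$. Then, for every $x$,
\[
\sup_{P\in\mathcal P_n}P\{T\ge x\}=Q_1\{T\ge x\},
\]
and the supremum is attained by an i.i.d.\ uniform sample. In particular, this holds for the median-centered statistics ${\rm KS}$, ${\rm BH}^K$ and ${\rm NA}^K(k)$.
\end{theorem}

\noindent\textbf{Proof.} We may assume $x>0$. For $0\le b\le m$, let
\[
\beta_0(b)=\max\{a:\ b\le a\le m,\ \psi(a,b)<x\}.
\]
The conditions on $\psi$ give $\beta_0(b+1)\ge\min\{\beta_0(b)+1,m\}$. Let $b_0$ be the first point with $\beta_0(b_0)=m$. Put $\beta(b)=\beta_0(b)$ for $b\le b_0$, and $\beta(b)=m+b-b_0$ for $b>b_0$.

Then $\beta$ is strictly increasing, and $T<x$ if and only if the path stays in the corresponding set $\mathcal A$. All laws $U_I$ with $|I|=l$ are uniform on the same number of paths. So Lemma \ref{paths} gives
\[
U_I\{T\ge x\}\le U_{I_l^{\rm out}}\{T\ge x\}.
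\]
The event $\{T\ge x\}$ is symmetric, and the claim follows from Theorem \ref{repr}. \hfill$\Box$

\medskip
Under $Q_1$ the reversed path is a Markov chain on $(m+1)^2$ states. Hence the exact size of each of these tests can be computed in $O(n^2)$ arithmetic operations. For KS there is a closed form.

\begin{theorem}\label{ks}
Formula \eqref{headline} holds for every $n\ge3$. Consequently, the known-center critical values of {\rm KS} remain valid over $\mathcal P_n$ when the center is replaced by $M$. At a fixed nominal level, the size of the resulting test tends to that level.
\end{theorem}

\noindent\textbf{Proof.} Generate $Q_1$ by an infinite sequence of coin tosses, and let $S_j$ be the difference of the two counts. Once a count has reached $m$, the path only moves towards the diagonal. So $n\,{\rm KS}\ge k$ if and only if neither count reaches $m$ before the time $\tau=\min\{j:|S_j|=k\}$. At time $\tau$ the larger count has just increased to $(\tau+k)/2$. The condition is therefore $\tau\le2m-k$, and Theorem \ref{main} gives \eqref{headline}.

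With the true center, the statistic $n\,{\rm KS}$ has the law of $\max_{j\le n}|S_j|$. Its tail dominates \eqref{headline}, since $2m-k\le n$. If $k/\sqrt n\to x>0$, then $(2m-k)/n\to1$, and the two tails have the same limit by Donsker's theorem. \hfill$\Box$

\medskip
We turn to the remaining tests. Call a set of paths \emph{increasing} if, together with a path $(a_j,b_j)$, it contains every path $(a_j',b_j')$ with $a'_j\ge a_j$ for all $j$.

\begin{theorem}\label{two}
Let $\mathcal R$ be the union of an increasing set and its mirror image. Then
\[
\max\{Q_1(\mathcal R),Q_2(\mathcal R)\}\le\sup_{P\in\mathcal P_n}P\{\omega\in\mathcal R\}\le Q_1(\mathcal R)+Q_2(\mathcal R).
\]
This applies to $\{K_\ell\ge x\}$ and $\{|J_\ell|\ge x\}$ whenever $\ell$ is nondecreasing on $\{0,\dots,m\}$, and hence to all the tests listed in Section \ref{stats}.
\end{theorem}

\noindent\textbf{Proof.} The lower bound follows from the last two assertions of Theorem \ref{repr}.

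For the upper bound, couple all laws $U_I$ with $|I|=l$. Take one uniformly random arrangement of $m-l$ horizontal and $m$ vertical steps, and insert $l$ horizontal steps so that they occupy the positions in $I$. With $k=|I\cap\{1,\dots,j\}|$, the coordinate $a_j$ equals $k$ plus the number of horizontal steps among the first $j-k$ steps of the arrangement. This is nondecreasing in $k$, and $k$ is largest for $I_l^{\rm out}$ and smallest for $I_l^{\rm in}$.

So, for an increasing set $\mathcal R^+$ with mirror image $\mathcal R^-$,
\[
U_I(\mathcal R^+\cup\mathcal R^-)\le U_{I_l^{\rm out}}(\mathcal R^+)+U_{I_l^{\rm in}}(\mathcal R^-)\le U_{I_l^{\rm out}}(\mathcal R)+U_{I_l^{\rm in}}(\mathcal R).
\]
Now use \eqref{mix} and \eqref{extreme}. The last assertion holds because $\ell(a_j)-\ell(j-a_j)$ is nondecreasing in $a_j$. \hfill$\Box$

\medskip
For the Wilcoxon test at a fixed level, the factor of two disappears as $n$ grows, uniformly over $\mathcal P_n$.

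\begin{theorem}\label{wil}
There is an absolute constant $C$ such that, for all $n\ge3$ and all $x$,
\[
\sup_{P\in\mathcal P_n}P\{|{\rm W}|\ge x\}\le Q_1\{|{\rm W}|\ge x\}+Cn^{-1/2}.
\]
Under $Q_1$, $\sqrt{3n}\,{\rm W}$ is asymptotically standard normal, as for a known center.
\end{theorem}

\noindent\textbf{Proof.} We use H\"oglund's theorem \cite{hoglund}. Draw $pN$ of the numbers $c_1,\dots,c_N$ without replacement, and put $\sigma^2=p(1-p)\sum(c_i-\bar c)^2$. Then the Kolmogorov distance between the law of their sum and $\mathcal N(pN\bar c,\sigma^2)$ is at most an absolute constant times
\[
\frac{\sum|c_i-\bar c|^3}{\sqrt{p(1-p)}\,\big(\sum(c_i-\bar c)^2\big)^{3/2}}.
\]

We have ${\rm W}=-V/(n(n-1))$, where $V=\sum_j(a_j-b_j)$. This is twice the sum of $c_i=m+\frac12-i$ over the positions $i$ of the horizontal steps. Under $U_I$, the unforced horizontal positions are a sample of size $m-l$ from the $2m-l$ positions outside $I$. Hence $V$ has the mean
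\[
\theta_I=\frac{2m}{2m-l}\sum_{i\in I}c_i,
\]
and $|\theta_I|\le\theta_{I_l^{\rm out}}$.

Let $l\le m/10$. For the population $(c_i)_{i\notin I}$ we have $4\sigma^2=\frac23m^3+O((l+1)m^2)$, and $\sigma^2$ is bounded below by a positive multiple of $m^3$. The sum of the absolute third powers is $O(m^4)$. So the law of $V$ is within Kolmogorov distance $O(m^{-1/2}+l/m)$ of $\mathcal N(\theta_I,\frac23m^3)$. For $l>m/10$ this bound is trivial.

A two-sided normal tail increases with the absolute value of the mean. Therefore
\[
U_I\{|{\rm W}|\ge x\}\le U_{I_l^{\rm out}}\{|{\rm W}|\ge x\}+O(m^{-1/2}+l/m).
\]
Since $\sum_l l\pi_l=O(\sqrt m)$, the inequality follows from Theorem \ref{repr}.

Under $Q_1$, the reversed path follows the walk $S_j$ except during its last $r$ steps, where $r\le\max_{j\le2m}|S_j|=O_P(\sqrt n)$. Hence $V=\sum_{j<2m}S_j+O_P(n)$, and $V/\sqrt{n^3/3}$ is asymptotically standard normal. \hfill$\Box$

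\medskip
Finally, we compute the exact slopes of the supremum-type tests. Put
\[
D(p,q)=p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q},
\]
extended by continuity to $p,q\ge0$, and $H(u,v)=\min\{D(u,v),D(\frac12-u,\frac12-v)\}$. For $0<x<\lambda(\frac12)-\lambda(0)$, let
\[
\rho(x)=\min\big\{H(u,v):\ 0\le v\le u\le\tfrac12,\ \lambda(u)-\lambda(v)\ge x\big\}.
\]

\begin{theorem}\label{bah}
Let $\ell_n$ be regular. Let $G$ be a continuous distribution function that has a unique median $\xi$ and is not symmetric. Then the exact slope \eqref{slope} of $K_\ell$ equals $2\rho(b(G))>0$, where
\[
b(G)=\sup_{t>0}\big|\lambda(G(\xi-t))-\lambda(1-G(\xi+t))\big|.
\]
Moreover, $2\rho(x)\sim x^2/s^2$ as $x\to0$, where
\[
s^2=\max_{0\le u\le1/2}\lambda'(u)^2\max\{2u,1-2u\}.
\]
\end{theorem}

\noindent\textbf{Proof.} Let $m\ge a>b\ge0$. Under $Q_2$, the path visits $(a,b)$ if exactly $a$ of the first $a+b$ tosses are horizontal, and only if at least $a$ of them are. By the standard binomial bounds, the probability of a visit lies between $e^{-D(a,b)}/(n+1)$ and $e^{-D(a,b)}$. Under $Q_1$ the same holds with $D(m-a,m-b)$.

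There are at most $n^2$ lattice points, and $D$ is homogeneous of degree one. So Theorem \ref{two} gives
\[
-\frac1n\log p_n(x)=\min\big\{H(a/n,b/n):\ 0\le b<a\le m,\ \ell_n(a)-\ell_n(b)\ge x\big\}+o(1).
\]
The function $H$ is continuous on a compact triangle. For $x<\lambda(\frac12)-\lambda(0)$, every point with $\lambda(u)-\lambda(v)\ge x$ is a limit of points at which the inequality is strict. It follows that the minimum above tends to $\rho(x)$, and that $\rho$ is continuous.

Under $G$ we have $M\to\xi$ almost surely, and so $K_\ell\to b(G)$ by the Glivenko--Cantelli theorem. Since $G$ is not symmetric, $b(G)>0$. The supremum defining $b(G)$ is attained at some $t>0$, where both arguments of $\lambda$ are below $1/2$. Thus $b(G)<\lambda(\frac12)-\lambda(0)$. As $p_n$ is monotone and $\rho$ is continuous, the slope equals $2\rho(b(G))$.

By Pinsker's inequality, $D(p,q)\ge(p-q)^2/(2(p+q))$. Hence
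\begin{equation}\label{pin}
H(u,v)\ge\frac{(u-v)^2}{2\max\{u+v,1-u-v\}},
\end{equation}
which shows that $\rho>0$. The maximum in the denominator is at least $1/2$, so by Taylor's formula the ratio of the two sides tends to one as $u-v\to0$.

Choose $u$ and $v$ with $\lambda(u)-\lambda(v)=x$, both tending to a point at which $s^2$ is attained. This gives $2\rho(x)\le(1+o(1))x^2/s^2$. By \eqref{pin}, the minimizers in the definition of $\rho(x)$ then satisfy $u-v\to0$. For them, \eqref{pin} and the mean value theorem give the reverse inequality. \hfill$\Box$

\medskip
We have $s^2=1$ for KS and $s^2=k^2$ for ${\rm NA}^K(k)$. For KS the minimum is $D(\frac12,\frac12-x)$, so
\[
c_{\rm KS}(G)=(1-2b)\log(1-2b)-2(1-b)\log(1-b),\qquad b=b(G).
\]
In particular, KS has a positive slope at $\alpha=1/2$, although it is described as inefficient there in \cite[Section 4.3]{MO}. Centering at the median removes only the contribution of $t=0$.

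\section{Comparison of the Tests}

\subsection{Choice of the Center and of the Null Hypothesis}

For $0\le\alpha<1/2$, let $\widehat\mu(\alpha)$ be the average of the observations that remain after removing $\lfloor\alpha n\rfloor$ from each end of the sample. At the median, the critical values of $K_\ell$ at a fixed level tend to zero, by the proof of Theorem \ref{bah}. No other trimmed mean has this property.

\begin{theorem}\label{trim}
Let $\ell_n$ be regular, and fix $0\le\alpha<1/2$. There are $\delta>0$ and symmetric unimodal densities $f^{(n)}$ such that, for i.i.d.\ samples of size $n$ from $f^{(n)}$,
\[
P\{K_\ell(\widehat\mu(\alpha))\ge\delta\}\to1.
\]
\end{theorem}

\noindent\textbf{Proof.} Let $\kappa=\frac12-\alpha$, and let $V_i$ be independent and uniform on $[-1,1]$. Independently for each $i$, put $X_i=\varepsilon V_i$ with probability $\kappa$, and $X_i=V_i$ otherwise. For $\varepsilon>0$ the density of $X_i$ is symmetric and unimodal.

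First take $\varepsilon=0$. Then $\widehat\mu(\alpha)\to0$ in probability. Since $\kappa<1-2\alpha$, the trimmed sample contains a nonzero observation with probability tending to one. In that case $\widehat\mu(\alpha)\ne0$ almost surely.

Passing from $0$ to $\varepsilon$ changes $\widehat\mu=\widehat\mu(\alpha)$ by at most $\varepsilon$. So we can choose positive $\varepsilon=\varepsilon_n\to0$ for which $\widehat\mu\to0$ in probability and $P\{|\widehat\mu|>2\varepsilon_n\}\to1$. By symmetry, it is enough to consider the event $\widehat\mu>2\varepsilon_n$.

With probability tending to one, $|X_{(\lfloor n/2\rfloor)}|\le\varepsilon_n$. For $t=\widehat\mu-X_{(\lfloor n/2\rfloor)}>0$, we then have $A(t)=\lfloor n/2\rfloor$ and $\varepsilon_n<\widehat\mu+t\le2\widehat\mu+\varepsilon_n$. Hence $B(t)/n\to(1-\kappa)/2$ in probability, and any positive $\delta<\lambda(\frac12)-\lambda(\frac{1-\kappa}2)$ will do. \hfill$\Box$

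\medskip
Thus, for $\alpha<1/2$, nonrandom critical values that are valid over $\mathcal P_n$ must eventually be at least $\delta$. The power then tends to zero at every alternative under which the statistic has a limit below $\delta$.

Unimodality cannot be dropped from the null hypothesis. Take a sample from the uniform law on $[-3,-2]\cup[2,3]$. With probability tending to one, $M$ lies in one of the two intervals. Then one of $A(2)$ and $B(2)$ is zero, while the other is close to $n/2$. So ${\rm KS}\to1/2$ in probability.

\subsection{Local Efficiencies}

We first compare KS with the test that minimizes the Kolmogorov--Smirnov statistic over all centers and uses the known-center table. The minimized statistic is at most KS, and by Theorem \ref{ks} its critical value is at least as large. So, at the same level, the test based on \eqref{headline} rejects whenever the minimized test does.

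The gain can be substantial. For $n=21$, rejecting when $n\,{\rm KS}\ge8$ has size exactly $184/4096\approx0.045$ over $\mathcal P_n$. The known-center 5\% critical value is $11$, which the minimized statistic never reaches, since $n\,{\rm KS}\le m=10$.

For an asymptotic example, let $G_\theta$ be the equal mixture of the uniform laws on $[-1-\theta,0]$ and $[0,1-\theta]$. Then $b(G_\theta)=\theta/(1+\theta)$. For $c=-\theta/2$ and $\theta/2\le t\le1-\theta/2$,
\[
G_\theta(c+t)+G_\theta(c-t)-1=\frac{\theta(t-1/2)}{1-\theta^2},
\]
and no other $t>0$ gives a larger absolute value. So the limit of the minimized statistic is at most $\theta/2+O(\theta^2)$. Under both calibrations the local slope is the square of the limit. Hence the local Bahadur efficiency of the minimized test relative to KS is at most $1/4$ here.

A critical value that is valid over all of $\mathcal P_n$ is conservative at most individual distributions. For a smooth symmetric unimodal $F$ with density $f$ and center $0$, the variance function of KS in \cite[Theorem 3.5]{MO} becomes
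\[
v(1-v)+\Big(v-\frac{f(t)}{f(0)}\Big)^2,\qquad v=2F(-t).
\]
Its supremum $\sigma_F^2$ lies between $1/4$ and $1$. The approximate slope at $F$ is $b^2/\sigma_F^2$, while the exact slope is $b^2(1+o(1))$ as $b\to0$. So $\sigma_F^2$ is the fraction of the local approximate slope that is retained when the shape is unknown. For the three null distributions used in \cite{MO}, it is as follows.

\begin{center}
\begin{tabular}{c|ccc}
$F$&normal&logistic&Cauchy\\\hline
$\sigma_F^2$&$\approx0.339$&$5/16$&$1/4$
\end{tabular}
\end{center}

\subsection{Discussion}

Under unimodality, the median-centered tests KS, ${\rm BH}^K$ and ${\rm NA}^K(k)$ need neither resampling nor density estimation. One table for each statistic gives its exact size, without moment or smoothness assumptions, and even for heteroscedastic data. No smaller critical value that enlarges the critical region has the same size, because a uniform sample attains the bound.

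These results support the preference of \cite{MO} for supremum-type tests centered at the median. They also sharpen it: if one table is to serve all symmetric unimodal distributions, a fixed $\alpha$ close to $1/2$ is not enough.

For the integral-type tests, and for ${\rm MO}^K(k)$ with $k\ge2$, we have determined the finite-sample size only within a factor of two. We do not know whether the error term in Theorem \ref{wil} can be removed.

\end{document}
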